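# Inner iterations in preconditioned Douglas–Rachford splitting: a logarithmic lower bound and its removal by extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Douglas–Rachford method of Bredies and Sun converges for any fixed number of inner iterations. We ask how many are needed to keep the speed of the exact method on the same problem. If the exact method halves the distance to its fixed points in $N$ steps, a feasible preconditioner with contraction factor $q$ needs $O(N+q^2N^2/(1-q))$ steps. Under rank conditions on the linear operator, this order is attained for each normalized feasible preconditioner in finite dimensions. For the discrete gradient with a fixed step-size and a suitably sized grid, every stationary, homogeneous and uniformly contractive inner solver must propagate information over $\Omega(\log N)$ pixels to guarantee a count of $O(N)$. This covers red-black Gauss–Seidel sweeps and conjugate gradients. If the warm start is extrapolated, a number of symmetric sweeps independent of $N$ suffices.

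**Key words.** Saddle-point problems, Douglas–Rachford splitting, feasible preconditioners, inner iterations, lower bounds.

**AMS subject classifications.** 65K10, 65F08, 65Y20, 90C25.

## 1. Introduction

Douglas–Rachford splitting [9, 14] converges for every step-size, at the cost of implicit equations in each step. We study it for the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+F(x)-G(y).\tag{1.1}$$

Here $K$ is a bounded linear operator between real Hilbert spaces, and $F,G$ are proper, convex and lower semi-continuous. A saddle point is always assumed to exist. For $\sigma>0$ and $T=I+\sigma^2K^*K$, consider

$$\begin{cases}
b^k=\bar x^k-\sigma K^*\bar y^k,\\
x^{k+1}=x^k+\Psi(b^k-Tx^k),\\
\bar x^{k+1}=\bar x^k+(I+\sigma\partial F)^{-1}(2x^{k+1}-\bar x^k)-x^{k+1},\\
\bar y^{k+1}=(I+\sigma\partial G)^{-1}(\bar y^k+2\sigma Kx^{k+1})-\sigma Kx^{k+1}.
\end{cases}\tag{1.2}$$

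The *inner solver* $\Psi$ treats $Tx=b^k$, starting from $x^k$. The exact method has $\Psi=T^{-1}$. Bredies and Sun [5] prove weak convergence for $\Psi=M^{-1}$ whenever $M$ is *feasible*, that is, bounded and self-adjoint with $M\ge T$. Any fixed number of symmetric Gauss–Seidel sweeps qualifies, so no error control is needed.

Later work shows that feasible preconditioners preserve the ergodic rate $O(1/k)$ and the accelerated rates available under strong convexity [6]. Related methods have been analyzed with relative error criteria [10], fixed numbers of inner loops [15], and indefinite proximal terms [16]. Linear convergence under error bounds is known as well [13]. These results do not decide whether the inexact method is as fast as the exact one on a given problem. In particular, a rate derived from an error bound can overestimate the iteration count by a square, as discussed for primal-dual methods in [11].

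This paper compares the two methods problem by problem. Suppose that the exact method halves the distance to its fixed points in $N$ steps. Let $\kappa$ be the least number with $M\le\kappa T$, and put

$$q=1-\frac1\kappa,\qquad \eta=\frac{(\kappa-1)^2}{\kappa}=\frac{q^2}{1-q}.$$

Thus $q$ is the contraction factor of the inner iteration in the norm $\|x\|_T=\langle Tx,x\rangle^{1/2}$. We prove the following.

- The preconditioned method needs $O(N+\eta N^2)$ steps (Theorem 2.2).
- This is sharp for each individual $K,\sigma,M$ in finite dimensions, provided $K$ is injective, $\dim X\ge2$, $\dim\ker K^*\ge2$, and $M$ is normalized so that $M-T$ is singular (Corollary 3.4). The count $O(N)$ is then guaranteed exactly when $q=O(N^{-1/2})$.
- For such $K$, a single problem with finitely many channels gives the lower bound for all step-sizes and all preconditioners that act identically on the channels and satisfy a prescribed bound on $\kappa$ (Theorem 3.5).
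- The construction applies to nonlinear homogeneous solvers too (Theorem 3.1). For the discrete gradient it yields the logarithmic bound of Theorem 5.1. This bears on the question about conjugate gradients in [5, Section 6].
- If the inner solver starts from $2x^k-x^{k-1}$, then $q\le1/40$ already gives the count $O(N)$ (Theorem 4.1).

To our knowledge, the sharp dependence on $q$ and this separation between the two warm starts have not appeared in the literature. Several ingredients are known. The rotation blocks in Section 3 are those of Douglas–Rachford splitting for subspaces [4]. A change of metric can create or destroy an undamped mode of a dissipative system; see the congruence example in [1]. Lemma 2.4 adapts the relation between error bounds and quadratic growth [8, 11]. Initial guesses built from several earlier solutions are classical [12], and telescoping errors underlie error-feedback methods [17].

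Section 2 proves the upper bound and Section 3 the lower bounds. Section 4 treats extrapolation, Section 5 applies the results to the discrete gradient, and Section 6 discusses their scope.

## 2. The halving time of the preconditioned iteration

### 2.1. The linear step as an inexact projection

On $H=X\times Y$, put

$$Lx=(x,-\sigma Kx),\qquad \Phi(x,y)=\sigma F(x)+(\sigma G)^*(-y),\qquad J=(I+\partial\Phi)^{-1}.$$

Then $T=L^*L$, and $P=LT^{-1}L^*$ is the orthogonal projection onto $U=\operatorname{ran}L$. Write $P^\perp=I-P$, $z^k=Lx^k$ and $v^k=(\bar x^k,\bar y^k)$, so that $b^k=L^*v^k$. Define

$$w^{k+1}=J(2z^{k+1}-v^k),\qquad g^{k+1}=2z^{k+1}-v^k-w^{k+1}\in\partial\Phi(w^{k+1}).$$

By Moreau's identity, the last two lines of (1.2) read

$$v^{k+1}=v^k+w^{k+1}-z^{k+1}=z^{k+1}-g^{k+1}.\tag{2.1}$$

The inner error is $e^k=Pv^k-z^{k+1}\in U$. If it vanishes, then $v^{k+1}=Sv^k$ with the nonexpansive operator $S=I-P+J(2P-I)$. In general $v^{k+1}=\frac12v^k+\frac12(2J-I)(2z^{k+1}-v^k)$, and $2J-I$ is nonexpansive. Hence

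$$\|v^{k+1}-Sv^k\|\le\|e^k\|.\tag{2.2}$$

Let hats denote a trajectory of the exact method, and put $\delta^k=v^k-\hat v^k$. Expanding $\langle\delta^{k+1},\delta^{k+1}-\delta^k\rangle$ with (2.1) and $z^{k+1}-\hat z^{k+1}=P\delta^k-e^k$ gives

$$\begin{aligned}
&\|\delta^{k+1}\|^2-\|\delta^k\|^2+\|\delta^{k+1}-\delta^k\|^2+2\langle e^k,\delta^k-e^k\rangle\\
&\qquad=-2\langle g^{k+1}-\hat g^{k+1},w^{k+1}-\hat w^{k+1}\rangle\le0.
\end{aligned}\tag{2.3}$$

This holds however $z^{k+1}\in U$ is computed.

The fixed points of $S$ are the vectors $v^*=z^*-g^*$ with $z^*\in U$ and $g^*\in\partial\Phi(z^*)\cap U^\perp$. Let $Z$ and $\Gamma$ be the sets of these $z^*$ and $g^*$. The subgradient inequality shows that $\Phi$ is constant on $Z$ and that each element of $\Gamma$ is a subgradient at each point of $Z$. Thus $\operatorname{Fix}S=Z-\Gamma$. We write $d(v)=\operatorname{dist}(v,\operatorname{Fix}S)$.

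For feasible $M$, define $E:U\to U$ by $ELx=LT^{-1}(M-T)x$. This operator is self-adjoint with $0\le E\le(\kappa-1)I$. The choice $\Psi=M^{-1}$ means that

$$e^k=E(z^{k+1}-z^k)=E(I+E)^{-1}(Pv^k-z^k).\tag{2.4}$$

For $u=(z,v)$, the seminorm used in [5] is $\|u\|_M^2=\|v\|^2+\langle Ez,z\rangle$. Let $d_k$ be the distance in this seminorm from $u^k$ to the fixed points $u^*=(Pv^*,v^*)$, and put $D_k=\|u^{k+1}-u^k\|_M$. Apply (2.3) to the constant trajectory at the fixed point nearest to $u^k$. This gives

$$d_k^2-d_{k+1}^2\ge D_k^2+2\langle g^{k+1}-g^*,w^{k+1}-z^*\rangle\ge D_k^2.\tag{2.5}$$

Since $Pv^{k+1}-z^{k+1}=P(v^{k+1}-v^k)+e^k$, the Cauchy–Schwarz inequality and (2.4) also give

$$\|Pv^{k+1}-z^{k+1}\|\le\sqrt\kappa\,D_k,\qquad \|e^{k+1}\|\le\sqrt\eta\,D_k.\tag{2.6}$$

**Definition 2.1.** The *halving time* $N_M$ is the least integer $n\ge1$ such that $d_n\le d_0/2$ for all starting points. For $M=T$ it is denoted by $N_{\rm ex}$. For any inner solver, the *asymptotic halving time* $N^\infty$ is the infimum of the $n>0$ such that every trajectory converges in norm with error $O(2^{-k/n})$. Each quantity is infinite if no such $n$ exists.

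By (2.4) and (2.5), $N^\infty\le N_M$ for feasible $M$. We bound $N_M$ from above and $N^\infty$ from below, so the lower bounds do not depend on the seminorm.

### 2.2. The upper bound

**Theorem 2.2.** *Let $M$ be feasible and let $N$ be an integer with $N_{\rm ex}\le N$. Then*

$$N_M\le30N+600\,\eta N^2.$$

We need two lemmas. The first handles accurate preconditioners.

**Lemma 2.3.** *If in addition $\kappa\le2$, then $N_M\le30N+48\eta N^2$.*

*Proof.* Put $a_j=d(v^{1+jN})$. By (2.2), (2.6) and nonexpansiveness of $S$,

$$a_{j+1}\le\tfrac12a_j+\sqrt\eta\sum_{k=jN}^{(j+1)N-1}D_k,$$

and therefore

$$a_{j+1}^2\le\tfrac12a_j^2+2\eta N\sum_{k=jN}^{(j+1)N-1}D_k^2.$$

Since $a_0\le d_0$ and $\sum_kD_k^2\le d_0^2$, summation yields $\sum_{j\ge1}a_j^2\le(1+4\eta N)d_0^2$.

Using the fixed point nearest to $v^{k+1}$, together with (2.6) and $\kappa\le 2$, we get $d_{k+1}^2\le3d(v^{k+1})^2+4D_k^2$. Hence

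$$\sum_{j\ge1}d_{1+jN}^2\le(7+12\eta N)d_0^2.$$

The terms are nonincreasing. Thus $d_{1+jN}\le d_0/2$ for $j=\lceil28+48\eta N\rceil$. ∎

**Lemma 2.4.** *Let $N_{\rm ex}\le N$ and $\Lambda=2N$. For $g\in\partial\Phi(w)$,*

$$\operatorname{dist}(Pw,Z)^2+\operatorname{dist}(P^\perp g,\Gamma)^2\le\Lambda^2\big(\|P^\perp w\|^2+\|Pg\|^2\big).\tag{2.7}$$

*For $z^*\in Z$, $g^*\in\Gamma$ and $\Phi_0=\Phi-\Phi(z^*)-\langle g^*,\cdot\rangle$, every $w\in H$ satisfies*

$$\operatorname{dist}(Pw,Z)^2\le4\Lambda\big(2\Phi_0(w)+\Lambda\|P^\perp w\|^2\big).\tag{2.8}$$

*Proof.* From $d(v)\le d(S^Nv)+N\|v-Sv\|$ we obtain $d(Sv)\le d(v)\le\Lambda\|v-Sv\|$. For $v=(2P-I)(w+g)$, one has $Sv=Pw-P^\perp g$ and $Sv-v=P^\perp w-Pg$. This proves (2.7).

Denote the bracket in (2.8) by $B$. Let $w'$ minimize

$$2\Phi_0(w')+\Lambda\|P^\perp w'\|^2+\Lambda^{-1}\|P(w'-w)\|^2.$$

Since $\Phi_0\ge0$, comparison with $w$ gives

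$$\Lambda^2\|P^\perp w'\|^2+\|P(w'-w)\|^2\le\Lambda B.$$

Optimality provides $g'\in\partial\Phi(w')$ with $Pg'=-\Lambda^{-1}P(w'-w)$. By (2.7), $\operatorname{dist}(Pw',Z)^2\le\Lambda B$. The triangle inequality now gives (2.8). ∎

*Proof of Theorem 2.2.* By Lemma 2.3 we may assume $\kappa\ge2$. Put $\Delta=d_k^2-d_{k+1}^2$ and omit the index $k+1$ on $z,v,w,g$. Convexity and (2.5) give $\Delta\ge D_k^2+2\Phi_0(w)$.

By (2.1) and (2.6), we have $\|w-z\|\le D_k$ and $\|Pg\|=\|Pv-z\|\le\sqrt\kappa D_k$. Lemma 2.4 therefore yields

$$\operatorname{dist}(z,Z)^2\le25N^2\Delta,\qquad \operatorname{dist}(P^\perp g,\Gamma)^2\le4(1+\kappa)N^2\Delta.$$

Since $\operatorname{Fix}S=Z-\Gamma$ and $P^\perp v=-P^\perp g$,

$$d_{k+1}^2\le2\|Pv-z\|^2+(1+\kappa)\operatorname{dist}(z,Z)^2+\operatorname{dist}(P^\perp g,\Gamma)^2\le46\kappa N^2\Delta.$$

Thus $d_n^2\le(1+n/(46\kappa N^2))^{-1}d_0^2$, so $N_M\le139\kappa N^2$. Finally, $\kappa\le4\eta$ for $\kappa\ge2$. ∎

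## 3. Lower bounds

Throughout this section, $X$ and $Y$ are finite-dimensional, $\operatorname{rank}K\ge2$ and $\dim\ker K^*\ge2$. Let $\pi$ be the orthogonal projection onto $X_0=\operatorname{ran}K^*$. It commutes with $T$. Let $\lambda$ be the smallest nonzero eigenvalue of $\sigma^2K^*K$.

The hard problems have the form

$$F=0,\qquad G(y)=\mathcal I_W(y)+\frac\varrho2\langle\hat y,y\rangle^2,\tag{3.1}$$

where $\mathcal I_W$ is the indicator function of a two-dimensional subspace, $\hat y\in W$ is a unit vector, and $\varrho\ge0$. The origin is a saddle point.

### 3.1. Homogeneous inner solvers

Call $\Psi$ *homogeneous* if $\Psi(tr)=t\Psi(r)$ for all $t\in\mathbb R$ and $r\in X$. Neither linearity nor continuity is required.

**Theorem 3.1.** *For each acute angle $\varphi_0$ there are $c,C>0$, depending only on $\varphi_0$, with the following property. Let $\Psi$ be homogeneous and $r\in X_0$, and put*

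$$a=L\pi\Psi(r),\qquad p=LT^{-1}r.$$

*Suppose that $a\ne0$, that $m=\langle a,p\rangle/\|a\|^2\ge\frac12$, and that the angle $\varphi$ between $a$ and $p$ is at most $\varphi_0$. Then for every integer $N\ge C(1+1/\lambda)$ there is a problem (3.1) with*

$$N_{\rm ex}\le N,\qquad N^\infty\ge c\,m\,(N+\varphi^2N^2).$$

The problem consists of two slow oscillations, one combination of which is damped. The exact method transfers the error into that combination. For the solver $\Psi$, some trajectory never meets the damping.

We first construct the problem and then treat the two methods in one lemma each. Constants depend only on $\varphi_0$.

**The frequencies.** Let $0<s^2\le\frac12\cos^2\varphi_0$, with $s$ to be chosen later, and put

$$\omega=s/\sqrt m\le1,\qquad a'=(1+\omega^2)a-\omega^2p.$$

The components of $a'$ along $p$ and orthogonal to $p$ have lengths

$$\|a\|\big((1+\omega^2)\cos\varphi-s^2/\cos\varphi\big)>0\quad\text{and}\quad\|a\|(1+\omega^2)\sin\varphi.$$

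So the angle $\varphi'$ between $a'$ and $p$ satisfies $\tan\varphi\le\tan\varphi'\le2\tan\varphi$.

Take a plane in $LX_0$ containing $a$ and $p$. Let $\psi$ be half the complement of $\varphi'$, so that $\sin2\psi=\cos\varphi'$. Choose an orthonormal basis $a_1,a_2$ of the plane with

$$p/\|p\|=\cos\psi\,a_1+\sin\psi\,a_2,\qquad a'/\|a'\|=\sin\psi\,a_1+\cos\psi\,a_2.$$

Define $t>0$ and $t_1,t_2$ by

$$t^2=\frac{2\omega^2\|p\|}{\|a'\|\cos\varphi'},\qquad t_1=t\cos\psi,\qquad t_2=t\sin\psi.$$

The component formula gives $s\le t\le2s/\cos\varphi_0$. Writing $a'=c_1a_1+c_2a_2$, we have

$$t_1c_1=t_2c_2=:c_*>0,\qquad c_*(t_1a_1+t_2a_2)=\omega^2p.\tag{3.2}$$

**The functional.** Assume also that $t^2(1+1/\lambda)\le1$. Write $a_j=Lx_j$ with $x_j\in X_0$. Let $y_j^0\in\operatorname{ran}K$ solve $-\sigma K^*y_j^0=t_jTx_j$. Then $\|y_j^0\|^2\le t_j^2(1+1/\lambda)$, so the Gram matrix of $y_1^0,y_2^0$ is at most $I$.

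Because $\dim\ker K^*\ge2$, we can add vectors from $\ker K^*$ to obtain $y_1,y_2$ with Gram matrix $\operatorname{diag}(1+t_1^2,1+t_2^2)$. The vectors $g_j=(0,y_j)$ satisfy $Pg_j=t_ja_j$. Hence

$$g_j=t_ja_j+f_j\quad\text{with orthonormal } f_1,f_2\in U^\perp.$$

In (3.1), take $W=\operatorname{span}(y_1,y_2)$ and $\hat y\perp y_1+y_2$. Then

$$J=I\oplus(I-P_W+\gamma\hat y\hat y^*),\qquad\gamma=\frac{\sigma\varrho}{1+\sigma\varrho}\in[0,1).\tag{3.3}$$

Put $H_4=\operatorname{span}(a_1,a_2,f_1,f_2)$.

**Lemma 3.2.** *For every $\varrho\ge0$, iteration (1.2) has $N^\infty\ge\omega^{-2}$. If $K$ is injective and $\Psi$ is linear, then $\zeta=(1-\mathrm i\omega)^{-1}$ is an eigenvalue of the iteration matrix.*

*Proof.* Put $f=c_*(f_1+f_2)/\omega$. By (3.2),

$$w_0:=a'-\omega f=\sum_jc_j(a_j-t_jf_j),\qquad g_0:=\omega p+f=\frac{c_*}\omega(g_1+g_2).$$

Thus $w_0\perp g_1,g_2$, and (3.3) gives $Jw_0=w_0$ and $Jg_0=0$. Define

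$$z^k=\operatorname{Re}\big(\zeta^k(1-\mathrm i\omega)a\big),\qquad v^k=z^k+\operatorname{Re}(\mathrm i\zeta^kg_0),\qquad\theta_k=\operatorname{Re}(\mathrm i\omega\zeta^k).$$

Direct substitution gives

$$\begin{aligned}
L^*(v^k-z^k)&=\theta_kr,\\
z^{k+1}-z^k&=\theta_ka,\\
2z^{k+1}-v^k&=\operatorname{Re}\big(\zeta^{k+1}(w_0-\mathrm ig_0)\big).
\end{aligned}$$

The last identity gives $g^{k+1}=-\operatorname{Re}(\mathrm i\zeta^{k+1}g_0)$, which verifies (2.1). If $K$ is injective, the first two identities and homogeneity verify the update of $x^k$. For linear $\Psi$, the same computation without real parts proves the eigenvalue assertion.

For general $K$, add $\big(\sum_{j<k}\theta_j(I-\pi)\Psi(r),\,0\big)$ to both $z^k$ and $v^k$. This vector lies in $\ker K\times\{0\}\subset U$ and is orthogonal to $H_4$. The addition changes neither the residual nor $g^{k+1}$, so we again obtain a trajectory.

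The $H_4$-component of $v^k$ has norm comparable to $|\zeta|^k$, because $a\in U$ and $f\in U^\perp$ are nonzero. Therefore $N^\infty\ge2\ln2/\ln(1+\omega^2)\ge\omega^{-2}$. ∎

**Lemma 3.3.** *Both $H_4$ and $H_4^\perp$ are invariant under $S$, and $S=P$ on $H_4^\perp$. There are constants $C_1,C_2\ge1$ such that:*

1. *If $\gamma=0$ and $n\ge C_2/s^2$, then $\|S^n|_{H_4}\|\le\frac14$.*
2. *If $\varphi>0$, $\gamma=(t_1-t_2)/2$ and $n\ge C_1/(s\varphi)$, then $\|S^n|_{H_4}\|\le\frac18+C_1s/\varphi$.*

*Proof.* The self-adjoint operators $P$ and $J$ preserve $H_4$, and $J=I$ on $H_4^\perp$. This proves the first sentence.

For $\gamma=0$, the matrix of $S$ on $\operatorname{span}(a_j,f_j)$ is

$$\frac1{1+t_j^2}\begin{pmatrix}1&t_j\\-t_j&1\end{pmatrix}.$$

Thus $\|S^n|_{H_4}\|\le(1+nt_2^2)^{-1/2}$. Since $t_2\ge cs$, assertion 1 follows.

For assertion 2, put $\alpha=(t_1+t_2)/2$ and $\beta=(t_1-t_2)/2$. Then

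$$\beta=\frac t{\sqrt2}\sin\frac{\varphi'}2\ge cs\varphi,\qquad \nu:=\frac\beta\alpha=\tan\frac{\varphi'}2\le\nu_0<1,$$

where $\nu_0$ depends only on $\varphi_0$. Use coordinates $\xi_1,\xi_2$ for $(a_1\pm a_2)/\sqrt2$ and $\chi_1,\chi_2$ for $(f_1\pm f_2)/\sqrt2$. Up to sign, $(0,\hat y)=(f_1-f_2)/\sqrt2+O(t)$. Therefore $S|_{H_4}=I+A+O(t^2)$, where $A$ is the matrix of the system

$$\begin{aligned}
\dot\xi_1&=\alpha\chi_1+\beta\chi_2,&\dot\chi_1&=-\alpha\xi_1-\beta\xi_2,\\
\dot\xi_2&=\beta\chi_1+\alpha\chi_2,&\dot\chi_2&=-\beta\xi_1-\alpha\xi_2-\beta\chi_2.
\end{aligned}$$

Its energy $\mathcal E=|\xi|^2+|\chi|^2$ satisfies $\dot{\mathcal E}=-2\beta\chi_2^2$. We claim that, for some $\tau_0=\tau_0(\varphi_0)$,

$$\|e^{\tau A}\|\le\tfrac18\quad\text{for }\tau\ge\tau_0/\beta.\tag{3.4}$$

For $\nu\le\frac13$, put

$$\mathcal V=\mathcal E-\tfrac14(\xi_2\chi_1-\xi_1\chi_2)+\tfrac\nu2\xi_2\chi_2.$$

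Then $|\mathcal V-\mathcal E|\le\mathcal E/4$, and

$$\frac{\dot{\mathcal V}}\beta=-\frac{\xi_1^2+\xi_2^2+\chi_1^2+5\chi_2^2+\xi_1\chi_2}4+\frac\nu2(\chi_1\chi_2-\xi_1\xi_2-\xi_2\chi_2)\le-\frac{\mathcal E}{12}.$$

Here we used $|\xi_1\chi_2|\le\xi_1^2/4+\chi_2^2$ and bounded each other product by the mean of the two squares. This proves (3.4) for $\nu\le\frac13$.

For $\frac13\le\nu\le\nu_0$, consider a solution with $\chi_2\equiv0$. It has $\beta\xi_1+\alpha\xi_2\equiv0$. Differentiation gives $\chi_1\equiv0$, and then $\alpha\xi_1+\beta\xi_2\equiv0$. Since $\alpha>\beta$, the solution vanishes. Thus all eigenvalues of $A/\beta$ have negative real part. This matrix depends continuously on $\nu$ alone, so compactness completes the proof of (3.4).

Finally, $S|_{H_4}$ and $e^A$ are nonexpansive and differ by $O(t^2)$. For $n_0=\lceil\tau_0/\beta\rceil$ we get

$$\|S^{n_0}|_{H_4}\|\le\tfrac18+O(n_0t^2).$$

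Here $n_0=O(1/(s\varphi))$ and $n_0t^2=O(s/\varphi)$. Further steps do not increase the norm. ∎

*Proof of Theorem 3.1.* If $\varphi^2N\ge8C_1^2$, choose $s=C_1/(\varphi N)$ and use assertion 2 of Lemma 3.3. Otherwise choose $s^2=C_2/N$ and use assertion 1. In both cases $s^2\le C_2/N$, so the smallness assumptions of the construction hold for $N\ge C(1+1/\lambda)$. Moreover,

$$\|S^N|_{H_4}\|\le\tfrac14,\qquad s^{-2}\ge c(N+\varphi^2N^2),\qquad s\ge c/N.\tag{3.5}$$

Since $S=P$ on $H_4^\perp$, it follows that $N_{\rm ex}\le N$. Lemma 3.2 gives $N^\infty\ge m/s^2$. ∎

### 3.2. Feasible preconditioners

Let $\kappa_0\ge1$ be the smallest eigenvalue of $T^{-1}M$. Its largest eigenvalue is $\kappa$.

**Corollary 3.4.** *There are absolute constants $c,C>0$ such that the following holds. If $K$ is injective, $M$ is feasible and $N\ge C(1+1/\lambda)$ is an integer, then some problem (3.1) has $N_{\rm ex}\le N$ and*

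$$N^\infty\ge c\Big(\kappa N+\frac{(\kappa-\kappa_0)^2}\kappa N^2\Big).\tag{3.6}$$

*If $M-T$ is singular, the suprema of $N^\infty$ and $N_M$ over all $F,G$ with $N_{\rm ex}\le N$ are both of order $N+\eta N^2$.*

*Proof.* Take $T$-orthonormal eigenvectors $x_{\min},x_{\max}$ for $\kappa_0,\kappa$, and put $r=M(x_{\min}+2x_{\max})$. Then

$$m=\frac{\kappa_0+4\kappa}5,\qquad\tan\varphi=\frac{2(\kappa-\kappa_0)}{\kappa_0+4\kappa}\le\frac12.$$

Theorem 3.1 gives (3.6). If $M-T$ is singular, then $\kappa_0=1$, and Theorem 2.2 gives the matching upper bound. ∎

For symmetric Gauss–Seidel, $M-T=BD^{-1}B^*$, where $D$ is the diagonal of $T$ and $B$ is a strictly triangular part. Hence $M-T$ is singular. The same holds for $n$ sweeps, because $I-M_n^{-1}T=(I-M^{-1}T)^n$.

### 3.3. One problem for all step-sizes

So far, the hard problem depends on $\sigma$ and $M$. It can in fact be chosen before either of them.

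**Theorem 3.5.** *Let $K$ be injective, let $\bar\kappa\ge1$, and let $N$ exceed an absolute constant. There are a problem with operator $\operatorname{diag}(K,\dots,K)$ on finitely many channels and a step-size $\sigma_0$ such that:*

1. *The exact method with step-size $\sigma_0$ has $N_{\rm ex}\le N$.*
2. *For every $\sigma>0$ and every self-adjoint $M$ with $T\le M\le\bar\kappa T$, where $T=I+\sigma^2K^*K$, the preconditioner $\operatorname{diag}(M,\dots,M)$ satisfies (3.6) with an absolute constant.*

*Proof.* As $\sigma\to\infty$, the projection $P_\sigma$ converges to $P_\infty=0\oplus P_{\operatorname{ran}K}$. Choose $\sigma_1$ so that $\lambda\ge1$ and $\|P_\sigma-P_{\sigma'}\|\le1/(4N)$ for all $\sigma,\sigma'\ge\sigma_1$. Set $\sigma_0=2\bar\kappa N^2\sigma_1$.

For each admissible pair $(\sigma,M)$ with $\sigma\ge\sigma_1$, the construction for Corollary 3.4 gives a triple $(W,\hat y,\gamma)$. Choose finitely many of these triples whose pairs $(P_W,\hat y\hat y^*)$ form a $\delta$-net of all the pairs obtained. The value of $\delta$ is fixed below.

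For each chosen triple, include a channel (3.1) with $\sigma_0\varrho/(1+\sigma_0\varrho)=\gamma$. Add a last channel with $F=0$ and $G(y)=\|y\|^2/(2\sigma_0)$.

*Assertion 1.* For a fixed linear $J$, we have $S=I-J+(2J-I)P_\sigma$. Replacing $\sigma\ge\sigma_1$ by $\sigma_0$ thus changes $S^N$ by at most $\frac14$ in norm.

Consider a chosen triple at the step-size for which it was constructed. By Lemma 3.3 and (3.5), only $\dim X-2$ singular values of $S^N$ exceed $\frac14$. Its channel has the same $J$ at $\sigma_0$, so there at most $\dim X-2$ singular values exceed $\frac12$.

The fixed space contains $\{Lx:Kx\perp W\}$ and has dimension at least $\dim X-2$. The fixed space of a nonexpansive linear operator is reducing. Therefore $S^N$ has norm at most $\frac12$ on its orthogonal complement.

In the last channel, $S=(0\oplus\frac12I)+(I\oplus0)P_{\sigma_0}$ has norm at most $\frac34$. This proves assertion 1 for $N\ge3$.

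*Assertion 2 for $\sigma\le\sigma_1$.* In the last channel, start with $x=\bar x=0$ and $0\ne\bar y\in\ker K^*$. Each step multiplies the state by $(1+\sigma/\sigma_0)^{-1}$. Hence $N^\infty\ge(\ln2)\sigma_0/\sigma_1\ge\bar\kappa N^2$, which implies (3.6).

*Assertion 2 for $\sigma\ge\sigma_1$.* Take the pair $(W,\hat y)$ constructed for $(\sigma,M)$ and a channel within distance $\delta$ of it. Compare the iteration matrix of this channel with the one for $(W,\hat y)$, using the channel's value of $\varrho$ in both. On $U\times H$, these matrices have norms bounded by an absolute constant, and they differ by $O(\delta)$. By Lemma 3.2, the second has the eigenvalue $\zeta$.

By (3.5), $\omega\ge c/(N\sqrt{\bar\kappa})$. The spectrum is uniformly continuous on bounded sets of matrices of fixed size. We can therefore choose $\delta$, independently of $(\sigma,M)$, so that the channel has an eigenvalue $\zeta'$ with $|\zeta'-\zeta|\le\omega^2/4$.

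Since $m\ge1$, we have $\omega^2\le\frac12$. Thus $\zeta'\ne1$ and $|\zeta'|\ge1-\omega^2$. This gives $N^\infty\ge1/(2\omega^2)$, and (3.6) follows. ∎

## 4. Extrapolated warm starts

The loss found in Section 3 can be avoided by storing one more vector. Replace the second line of (1.2) by

$$\tilde x^k=2x^k-x^{k-1},\qquad x^{k+1}=\tilde x^k+M^{-1}(b^k-T\tilde x^k).\tag{4.1}$$

We return to Hilbert spaces and put

$$h^k=E(z^k-z^{k-1}),\qquad\vartheta_k=\big(\|h^k\|^2+\|h^{k+1}\|^2\big)^{1/2},\qquad\mathcal D_k=d(v^k)+40\vartheta_k.$$

If $x^{-1}=x^0$ and $Tx^0=b^0$, as for the zero initial guess, then $\vartheta_0=0$.

**Theorem 4.1.** *Let $M$ be feasible with $q\le1/40$, and use (4.1). Then $v^k$ converges weakly to some $v^\infty\in\operatorname{Fix}S$, and*

$$\sup_k\|v^k-S^kv^0\|\le7\big(\vartheta_0+q\,d(v^0)\big).\tag{4.2}$$

*If $N_{\rm ex}\le N$, then $N^\infty\le3N+72$ and*

$$\|v^k-v^\infty\|\le6\cdot2^{-\lfloor k/(3N+72)\rfloor}\mathcal D_0.$$

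*Proof.* The inner error is now a difference: $e^k=h^{k+1}-h^k$. Apply $E$ to $z^{k+1}-z^k=P(v^k-v^{k-1})-e^k+e^{k-1}$. For $k\ge1$, this gives

$$h^{k+1}=E(I+E)^{-1}\big(P(v^k-v^{k-1})+2h^k-h^{k-1}\big).$$

Fix $n\ge1$ and put $B^2=\sum_{k=0}^n\|h^k\|^2$ and $V^2=\sum_{k<n}\|v^{k+1}-v^k\|^2$. Since $\|E(I+E)^{-1}\|=q$,

$$B\le\vartheta_0+q(V+3B).\tag{4.3}$$

For any exact trajectory, let $A^2=\|\delta^n\|^2+\sum_{k<n}\|\delta^{k+1}-\delta^k\|^2$. Summation by parts gives

$$\sum_{k<n}\langle e^k,\delta^k\rangle=\langle h^n,\delta^n\rangle-\langle h^0,\delta^0\rangle-\sum_{k<n}\langle h^{k+1},\delta^{k+1}-\delta^k\rangle.$$

Also $\sum_{k<n}\|e^k\|^2\le4B^2$. Summing (2.3) therefore yields

$$A^2\le\|\delta^0\|^2+2B\|\delta^0\|+8B^2+2\sqrt2\,BA.$$

Completing the square, we obtain

$$A\le\|\delta^0\|+(\sqrt2+\sqrt{10})B\le\|\delta^0\|+5B.\tag{4.4}$$

For the constant trajectory nearest to $v^0$, this gives $V\le d(v^0)+5B$. Insert this in (4.3) and let $n\to\infty$. With $B_j^2=\sum_{k\ge j}\|h^k\|^2$, we find

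$$B_0\le\tfrac54\big(\vartheta_0+q\,d(v^0)\big)\le\mathcal D_0/32.\tag{4.5}$$

Taking $\hat v^0=v^0$ in (4.4) proves (4.2).

Starting at index $j$ gives $\|v^k-S^{k-j}v^j\|\le5B_j$ for $k\ge j$, and $B_j\to0$. Each exact trajectory converges weakly to a fixed point $v_j^*$ [14]. These limits satisfy $\|v_i^*-v_j^*\|\le5(B_i+B_j)$, so they converge in norm to a fixed point $v^\infty$. It follows that $v^k\rightharpoonup v^\infty$.

Now let $N_{\rm ex}\le N$. For $k\ge3N$,

$$d(v^k)\le\tfrac18d(v^0)+5B_0\le\tfrac9{32}\mathcal D_0.$$

Since $\sum_k\vartheta_k^2\le2B_0^2$, any 72 consecutive indices contain one with $\vartheta_k\le B_0/6$. By (4.5), this index has $40\vartheta_k\le\frac7{32}\mathcal D_0$. Hence $\mathcal D_k\le\mathcal D_0/2$ for some $k\le3N+72$.

Repeating the argument gives indices $k_j\le j(3N+72)$ with $\mathcal D_{k_j}\le2^{-j}\mathcal D_0$. For $k\ge k_j$, estimates (4.4) and (4.5) give

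$$\|v^k-v^{k_j}\|\le2d(v^{k_j})+5B_{k_j}\le3\mathcal D_{k_j}.$$

The weak limit obeys the same bound, which proves the stated rate. The sequence $z^{k+1}=Pv^k-e^k$ inherits this rate, since $\|e^k\|\le2B_{k_j}$. ∎

## 5. Application to the discrete gradient

Let $K=\nabla$ be the forward-difference gradient on an $\ell\times\ell$ grid, as in [5, Section 4.1]. Then $T=I-\sigma^2\Delta$ with Neumann boundary conditions, and $X_0$ consists of the images with mean zero. We have $\lambda\ge4\sigma^2/\ell^2$, and the rank conditions of Section 3 hold for $\ell\ge2$.

An inner solver has *radius* $R$ if $\Psi(r)$ vanishes at every pixel whose grid distance from the support of $r$ exceeds $R$. Global inner products are allowed. The solver is *$\bar q$-contractive* if

$$\|\Psi(r)-T^{-1}r\|_T\le\bar q\,\|T^{-1}r\|_T\quad\text{for all }r.$$

For example, $n$ symmetric red-black sweeps have radius $4n$. Likewise, $n$ conjugate gradient steps have radius $n$, or $5n$ when preconditioned by one such sweep. All these solvers are homogeneous and $\bar q$-contractive for some $\bar q<1$ depending only on $\sigma$.

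The next result combines Theorem 3.1 with the exponential tail of $T^{-1}$, a familiar feature of inverses of band matrices [7].

**Theorem 5.1.** *Fix $\sigma>0$ and $0<\bar q<1$, and define $\mu>0$ by $\cosh\mu=1+1/(2\sigma^2)$. There are $c,C>0$, depending only on $\sigma$ and $\bar q$, with the following property. Let $\Psi$ be homogeneous and $\bar q$-contractive with radius $R\le\ell-4$, and let $N\ge C\ell^2$ be an integer. Then some problem (3.1) has*

$$N_{\rm ex}\le N,\qquad N^\infty\ge c\,e^{-2\mu R}N^2.$$

*Proof.* Let $r$ equal $1$ on column $0$, equal $-1$ on column $1$, and vanish elsewhere. Since $\pi$ is also $T$-orthogonal, the vectors in Theorem 3.1 satisfy $\|a-p\|\le\bar q\|p\|$. Hence $a\ne0$, $m>\frac12$ and $\varphi\le\arcsin\bar q$.

The image $T^{-1}r$ has a constant value $x_i$ on each column $i$, and it has mean zero. The difference equations for $i\ge2$ give

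$$x_i=A\cosh\big(\mu(\ell-\tfrac12-i)\big)\quad(1\le i\le\ell-1),\qquad x_0=-\sum_{i\ge1}x_i,$$

with $A\ne0$. Thus $\|p\|\le C|A|\sqrt\ell\,e^{\mu\ell}$.

The differences of $\pi\Psi(r)$ between columns $R+2$ and $R+3$ vanish. Therefore

$$\begin{aligned}
\|p\|\sin\varphi&=\min_{\tau\in\mathbb R}\|p-\tau a\|\ge\sigma\sqrt\ell\,|x_{R+2}-x_{R+3}|\\
&=2\sigma\sqrt\ell\,|A|\sinh(\mu/2)\sinh\big(\mu(\ell-R-3)\big).
\end{aligned}$$

Since $\ell-R-3\ge1$, this gives $\varphi\ge ce^{-\mu R}$. Apply Theorem 3.1. ∎

**Corollary 5.2.** *Fix $\sigma>0$, and consider all problems with $K=\nabla$ and $N_{\rm ex}\le N$, where $N\ge2$. Put $q_\sigma=16\sigma^4/(1+16\sigma^4)$.*

1. *Let $\Psi$ be homogeneous and $\bar q$-contractive with radius $R$, and let $N\ge C\ell^2$, with the constants of Theorem 5.1. If $N^\infty\le BN$ on all these problems, then*
$$R\ge\min\Big\{\ell-3,\ \frac{\ln(cN/B)}{2\mu}\Big\}.$$
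2. *In (1.2), $n\ge\ln N/(2\ln(1/q_\sigma))$ symmetric red-black sweeps give $N_M\le(30+600/(1-q_\sigma))N$.*
3. *In (4.1), $n\ge\ln40/\ln(1/q_\sigma)$ such sweeps give $N^\infty\le3N+72$.*

*Proof.* Assertion 1 follows from Theorem 5.1. The strictly triangular part of $T$ has norm at most $4\sigma^2$, and its diagonal is at least $I$. Hence one symmetric sweep has $M-T\le16\sigma^4I\le16\sigma^4T$. So $n$ sweeps have $q\le q_\sigma^n$ and $\eta\le q_\sigma^{2n}/(1-q_\sigma)$. Apply Theorems 2.2 and 4.1. ∎

In particular, take $\ell=\lfloor\sqrt{N/C}\rfloor$. With the usual warm start, $\Theta(\log N)$ sweeps are necessary and sufficient to guarantee an asymptotic halving time $O(N)$. With extrapolation, $O(1)$ sweeps suffice.

## 6. Conclusions

The convergence theorem of [5] cannot be strengthened to say that a fixed number of sweeps keeps the iteration count of the exact method within a constant factor. Under the hypotheses of Corollary 3.4, the worst-case count is of order $N+\eta N^2$. Tuning the step-size does not remove this loss, and neither does a fixed number of conjugate gradient steps on a sufficiently large grid. Extrapolating the warm start does remove it once $q\le1/40$.

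The lower bounds concern stationary solvers, worst-case starting points and linear-quadratic functionals. They do not assert a slowdown for total-variation denoising itself. They also do not cover step-sizes that change during the iteration, or restarted methods such as those in [3, 11]. Multigrid methods need not have small radius, so Theorem 3.1 is the relevant statement for them. Whether varying numbers of sweeps, or Anderson acceleration [2] of the outer iteration, can avoid the logarithmic cost is left open.

## References

[1] F. Achleitner, A. Arnold, and V. Mehrmann, *Hypocoercivity and hypocontractivity concepts for linear dynamical systems*, arXiv:2204.13033.

[2] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[3] D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

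[4] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014), pp. 63–79.

[5] K. Bredies and H. Sun, *Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems*, SFB-Report 2014-002, Graz, 2014.

[6] K. Bredies and H. Sun, *Accelerated Douglas–Rachford methods for the solution of convex-concave saddle-point problems*, arXiv:1604.06282.

[7] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[8] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., 43 (2018), pp. 919–948.

[9] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

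[10] J. Eckstein and W. Yao, *Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM*, Math. Program., 170 (2018), pp. 417–444.

[11] O. Fercoq, *Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient*, arXiv:2206.03041.

[12] P. F. Fischer, *Projection techniques for iterative solution of Ax = b with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

[13] D. Han, D. Sun, and L. Zhang, *Linear rate convergence of the alternating direction method of multipliers for convex composite programming*, Math. Oper. Res., 43 (2018), pp. 622–637.

[14] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[15] Y. Liu, Y. Xu, and W. Yin, *Acceleration of primal-dual methods by preconditioning and simple subproblem procedures*, arXiv:1811.08937.

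[16] Y. Ma, X. Cai, B. Jiang, and D. Han, *Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM*, arXiv:2301.02984.

[17] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, *Sparsified SGD with memory*, Advances in Neural Information Processing Systems, 31 (2018).
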